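\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\mathcal I}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\LARGE\textbf{Discrete Extremes Beyond the Data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
We determine how far the tail of a count can be extrapolated when it is known only to count independent events, whose number and probabilities are unknown. From $k$ exceedances of a threshold of order at most $M=\log k/\log\log k$, we build a confidence band that is valid for every such count. The data end at a level $O(M)$. Yet for counts with bounded total odds and a Poisson component bounded away from zero, the relative error of the band vanishes up to levels of order $M^3/\log^2M$, and no method reaches a higher order on this class. We also find the exact order of the reach at each individual law whose odds decay regularly, and show that it is $k^{1/4}$ at a Poisson law with a fixed threshold. The same band attains all these orders. For events occurring in clusters of bounded size, the cubic law holds for the full sample, with probabilities determined up to a power of $\log k$.
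\end{quote}

\section{Introduction}

The purpose of fitting a distribution to the exceedances of a threshold is to estimate the probability of events that have not been observed. The usual choice, the generalized Pareto distribution, is justified for laws in a maximum domain of attraction \cite{Pickands}. The Poisson law and many other laws of counts belong to no such domain \cite{Anderson,Shimura}. Hitz, Davis and Samorodnitsky \cite{HDS} therefore proposed the discrete generalized Pareto distribution (D-GPD) and the generalized Zipf distribution (GZD). For Poisson-like tails, their theorems control the absolute error in approximating an exceedance law that degenerates to a point mass. They do not control the relative error for a rare event. The same authors asked for a rigorous treatment of small integer thresholds, and suggested looking at bounded tails and compound Poisson laws.

Here we ask how far any method can extrapolate such a tail. Instead of assuming a limiting shape, we assume a mechanism: $X$ is the number of events that occur among a collection of independent ones. Formally, let $\I$ be the class of laws of
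$$X=\Pi+\sum_{i\geq1}B_i,$$
where the terms are independent, $\Pi$ is Poisson with mean $\lambda\geq0$, and $B_i$ is an indicator with odds $\theta_i=P(B_i=1)/P(B_i=0)$. We order the odds so that $\theta_1\geq\theta_2\geq\dots\geq0$, and require $\sum\theta_i<\infty$. If $p$ is the probability mass function of $P\in\I$, then
\begin{equation}\label{eq:G}
G_P(s):=\sum_{x\geq0}\frac{p(x)}{p(0)}s^x=e^{\lambda s}\prod_{i\geq1}(1+\theta_is).
\end{equation}
We write $P\in\I(\Lambda)$ if the total odds $\lambda+\sum\theta_i=p(1)/p(0)$ are at most $\Lambda$. The class $\I$ is infinite-dimensional and contains laws with bounded and with unbounded support. Up to a shift, it also contains many counts of dependent events, including hypergeometric counts \cite{Pitman} and counts of determinantal processes with Hermitian kernels \cite{HKPV}.

We observe $k$ independent copies of $X\mid X\geq u$. Throughout,
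$$M=\lceil\log k/\log\log k\rceil,\qquad 0\leq u\leq KM,$$
where $K$ is a fixed constant and $k\to\infty$. This allows fixed thresholds, including $u=0$. For $P\in\I(\Lambda)$, the largest observation is at most $u+(1+o(1))M$ with probability tending to one, by \eqref{eq:light} below. The same bound shows that our condition on $u$ covers every threshold that retains a fixed positive power of the original sample size.

Put $\bar F_P(x)=P(X\geq x\mid X\geq u)$, considering only laws with $P(X\geq u)>0$. Let $\hat F$ be its empirical version and $\|\cdot\|_\infty$ the supremum norm. For $\gamma\in(0,1/2)$, let $\mathcal Q$ be the set of $Q\in\I$ such that
$$\|\bar F_Q-\hat F\|_\infty\leq\max\Bigl\{\sqrt{\log(2/\gamma)/(2k)},\ 2\inf_{Q'\in\I}\|\bar F_{Q'}-\hat F\|_\infty\Bigr\}.$$
This set is never empty, and we define the band
\begin{equation}\label{eq:band}
L(x)=\inf_{Q\in\mathcal Q}\bar F_Q(x),\qquad U(x)=\sup_{Q\in\mathcal Q}\bar F_Q(x).
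\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $\|\bar F_P-\hat F\|_\infty>t$ has probability at most $2e^{-2kt^2}$. Hence, for every $k$ and every $P\in\I$, the band covers $\bar F_P$ at all levels simultaneously with probability at least $1-\gamma$. The question is where it is narrow. We call it \emph{accurate up to} $x_k$ if $L(x)/\bar F_P(x)$ and $U(x)/\bar F_P(x)$ tend to $1$ in probability, uniformly over the integers $u\leq x\leq x_k$.

The answer is expressed through the increasing concave function
$$\mu_P(s)=\frac{sG_P'(s)}{G_P(s)}=\lambda s+\sum_{i\geq1}\frac{\theta_is}{1+\theta_is}.$$
Uniformly over $\I(\Lambda)$, the band is accurate up to $\mu_P(cM^3/\log^2M)$, and this order cannot be improved (Theorem~\ref{thm:cube}). If $\lambda$ is bounded away from zero, we thus estimate probabilities as small as
$$\exp\bigl\{-c(\log k)^3/(\log\log k)^4\bigr\}$$
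with vanishing relative error. For a fixed law with positive odds satisfying $\theta_i/\theta_{i+1}=1+O(1/i)$, the limit of extrapolation is of exact order
\begin{equation}\label{eq:horizon}
h_k=\mu_P\Bigl(\frac{M^2}{\theta_M\log^2M}\Bigr).
\end{equation}
The band is accurate up to $ch_k$, while at every level beyond $Ch_k$ the data are compatible with probabilities that are too large, and too small, by a diverging factor (Theorem~\ref{thm:local}). The band uses neither $\Lambda$ nor any information on the odds.

Without structural assumptions, even the probability of exceeding the sample maximum cannot be estimated in relative error \cite{MO}. Under a log-generalized Weibull tail limit, de Valk \cite{deValk} estimates quantiles whose exceedance probability is a fixed negative power of the sample size. Sums of indicators can be learned in total variation \cite{DDS}, and smooth densities can be extrapolated from truncated samples in the same metric \cite{DKTZ}, but this metric does not see the events considered here. Tail asymptotics for infinite sums of indicators with known probabilities are studied in \cite{IK}. We know of no earlier determination of the range of extrapolation for this class.

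Several ideas in the proofs come from elsewhere. Bounding a Stieltjes transform from finitely many moments with a nonnegative polynomial goes back to Chebyshev and Markov \cite{KN}. The closest result to our upper bound is that of Barvinok \cite{Barvinok}. He approximates a real-rooted polynomial from its exact lowest coefficients, using a number of them proportional, up to logarithms, to the inverse square root of the distance from the roots to the origin. The same square root produces the factor $M^2$ in \eqref{eq:horizon}. We must also handle noise and thresholding, remove the roots nearest to the origin, and recover individual tail probabilities. Matching power sums of success probabilities is used in \cite{DP}, and for lower bounds on parameter estimation in \cite{DKS}. Our lower bound performs such a matching repeatedly inside a prescribed law, which gives the exact order including the logarithmic factor.

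In Section 2, we prove the two main theorems, after showing that a D-GPD or GZD with nonnegative shape can follow these tails over only $O(\sqrt x)$ consecutive levels near $x$. In Section 3, we treat Zipf-type odds, Poisson counts, and clustered events, which include compound Poisson laws with bounded jumps.

\section{Theoretical Results}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $k$. We write $\dist(P,Q)=\|\bar F_P-\bar F_Q\|_\infty$, and $q$ for the probability mass function of $Q$. By the Dvoretzky--Kiefer--Wolfowitz inequality,
\begin{equation}\label{eq:radius}
\sup_{Q\in\mathcal Q}\dist(P,Q)=O_P(k^{-1/2}),
\end{equation}
uniformly in $P\in\I$.

The class $\I$ is not closed under taking exceedances. The following invariance property serves as a substitute.

\begin{lemma}\label{le:threshold}
For $P\in\I$, the function
$$H_P(s)=\sum_{j\geq0}\binom{u+j}{u}\frac{p(u+j)}{p(u)}s^j,$$
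which depends only on $\bar F_P$, has the form $e^{\tilde\lambda s}\prod_i(1+\tilde\theta_is)$. Here $\tilde\lambda\geq0$, the $\tilde\theta_i$ are nonincreasing, $0\leq\tilde\theta_i\leq\theta_i$, and $\tilde\lambda+\sum\tilde\theta_i\leq\lambda+\sum\theta_i$.
\end{lemma}

\begin{proof}
We have $H_P=G_P^{(u)}/G_P^{(u)}(0)$. If $G_P$ is a polynomial, the claim follows because the zeros of successive derivatives interlace. In general, $G_P$ is the locally uniform limit of $(1+\lambda s/n)^n\prod_{i\leq n}(1+\theta_is)$, and the derivatives converge too. By Laguerre's theorem \cite[Chapter VIII]{Levin}, a locally uniform limit of polynomials with negative zeros and value $1$ at the origin has the form \eqref{eq:G}. The inequalities for $\tilde\theta_i$ pass to the limit by Hurwitz's theorem, and the last inequality is $H_P'(0)\leq G_P'(0)$.
\end{proof}

For $P\in\I(\Lambda)$, the coefficients of $H_P$ are therefore at most those of $e^{\Lambda s}$. Thus, for every $u$ in the support,
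\begin{equation}\label{eq:light}
p(u+j)/p(u)\leq\Lambda^j/j!,\qquad P(X=u\mid X\geq u)\geq e^{-\Lambda}.
\end{equation}
As a first consequence, we obtain the range of the two parametric approximations of \cite{HDS}. For shape $\xi\geq0$, the D-GPD has survival function $(1+\xi j/\sigma)^{-1/\xi}$, and the GZD has probability mass function proportional to $(1+\xi j/\sigma)^{-1/\xi-1}$, where $j=x-u$. Sums of log-convex sequences are log-convex, so both survival functions are log-convex.

\begin{proposition}\label{pro:dgpd}
Let $P\in\I(\Lambda)$ and let $f$ be a positive log-convex sequence. If $f$ is within a factor $D\geq1$ of $\bar F_P$ at three levels $u\leq x-h<x<x+h$, then $h^2\leq4x(\Lambda+2\log D)$.
\end{proposition}

\begin{proof}
Applying Lemma~\ref{le:threshold} one derivative at a time shows that $(x+1)p(x+1)/p(x)$ is nonincreasing, so $x!\,p(x)$ is log-concave. With \eqref{eq:light}, this gives
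$$1\leq\frac{f(x-h)f(x+h)}{f(x)^2}\leq D^4e^{2\Lambda}\frac{(x!)^2}{(x-h)!\,(x+h)!}\leq D^4e^{2\Lambda}e^{-h^2/(2x)}.\qedhere$$
\end{proof}

Such a fit, if it is correct up to a constant factor at the largest observation, remains so for at most $O(\sqrt M)$ further levels. We now show that the exceedances contain much more information.

Associate with $P$ the finite measure $\nu_P$ on $[0,\infty)$ that puts mass $\tilde\lambda$ at $0$ and mass $\tilde\theta_i$ at each $\tilde\theta_i$. Then
\begin{equation}\label{eq:stieltjes}
\frac{H_P'(s)}{H_P(s)}=\int\frac{\nu_P(d\theta)}{1+\theta s}.
\end{equation}
For two laws, put $\Delta=\log H_Q-\log H_P$, with $\Delta(0)=0$. It is holomorphic in a neighborhood of $\{\Rea s\geq0\}$.

\begin{lemma}\label{le:moment}
There are constants $B\geq1$ and $r,\eta_0>0$, depending only on $\Lambda$, with the following property. Let $P\in\I(\Lambda)$ and $Q\in\I$ satisfy $\eta:=2^u\dist(P,Q)\leq\eta_0$. Then $|\Delta(s)|\leq B\eta$ for $|s|\leq r$. Moreover, for every polynomial $W(\theta)=\sum w_j\theta^j$ that is nonnegative on $[0,\infty)$,
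\begin{equation}\label{eq:key}
|W(-1/s)|\,|\Delta'(s)|\leq2\int W\,d\nu_P+B\eta\sum_j|w_j|B^j,\qquad\Rea s\geq0,\ |s|\geq r.
\end{equation}
\end{lemma}

\begin{proof}
The two conditional mass functions differ by at most $2\dist(P,Q)$. By \eqref{eq:light}, both are at least $e^{-\Lambda}/2$ at $u$ if $\eta_0$ is small. Since $\binom{u+j}{u}\leq2^{u+j}$, the $j$th coefficients of $H_P$ and $H_Q$ differ by at most $C2^j\eta$. On the disc of radius $r=1/(4\max(1,\Lambda))$, we then have $|H_Q-H_P|\leq C\eta$ and $|H_P-1|\leq e^{1/4}-1$. So, for small $\eta_0$, $\Delta$ is holomorphic and bounded by $C\eta$ on this disc. Expanding \eqref{eq:stieltjes} at the origin and using Cauchy's inequalities, we find $D\geq1/r$, depending only on $\Lambda$, such that
\begin{equation}\label{eq:moments}
\Bigl|\int\theta^j\,d(\nu_Q-\nu_P)\Bigr|\leq\eta D^{j+1},\qquad j\geq0.
\end{equation}
Let $y=-1/s$, so that $|y|\leq D$. We have the identity
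$$\frac{W(y)}{1+\theta s}=\frac{W(\theta)}{1+\theta s}+y\sum_jw_j\sum_{l<j}\theta^ly^{j-1-l}.$$
Integrate it against $\nu_Q-\nu_P$. The left side gives $W(y)\Delta'(s)$. By \eqref{eq:moments}, the last term contributes at most $\eta D\sum j|w_j|D^j$. Since $|1+\theta s|\geq1$ and $W\geq0$, the first term on the right contributes at most
$$\int W\,d\nu_P+\int W\,d\nu_Q\leq2\int W\,d\nu_P+\eta D\sum_j|w_j|D^j.$$
Any sufficiently large $B\geq2D$ will do.
\end{proof}

To pass from generating functions to probabilities, we use exponential tilting. For $s>0$, the law proportional to $p(x)s^x$ belongs to $\I$, has parameters $s\lambda$ and $s\theta_i$, and has mean $\mu_P(s)$. We recall some facts about a variable $Y$ with law in $\I$, variance $\sigma^2$ and characteristic function $\varphi$. Inspecting each factor shows that $|\varphi(t)|$ is nonincreasing on $[0,\pi]$, and that for real $t$,
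\begin{equation}\label{eq:cf}
|\varphi(t)|\leq e^{-\sigma^2(1-\cos t)},\qquad Ee^{t(Y-EY)}\leq\exp(\sigma^2e^{|t|}).
\end{equation}
Chebyshev's inequality and Fourier inversion give absolute constants such that
\begin{equation}\label{eq:mode}
c/(1+\sigma)\leq\max_jP(Y=j)\leq C/(1+\sigma).
\end{equation}
Finally, if $EY$ is an integer, the maximum is attained at $EY$. This is Darroch's theorem \cite{Darroch} for finite sums of indicators, and it extends to $\I$ by approximation with finite sums having the same mean.

\begin{lemma}\label{le:invert}
Let $P\in\I(\Lambda)$, $Q\in\I$ and $R>0$ depend on $k$. Suppose that $2^u\dist(P,Q)\to0$ and that $\Delta\to0$ uniformly on $\{\Rea s\geq0,\ |s|\leq2R\}$. Then $\bar F_Q(x)/\bar F_P(x)\to1$ uniformly over $u\leq x\leq\mu_P(R)$.
\end{lemma}

\begin{proof}
It suffices to consider an arbitrary sequence of levels $x>u$ in this range, and we may pass to subsequences. Let $\tilde p_s$ be the mass function with generating function $z\mapsto H_P(sz)/H_P(s)$, and define $\tilde q_s$ likewise. Both laws belong to $\I$. After a shift by $u$, $\tilde p_s$ is the tilt of $P$ reweighted by the nondecreasing function $\binom{\cdot}{u}$, so its mean is at least $\mu_P(s)-u$. We can therefore choose $s\in(0,R]$ such that $\tilde p_s$ has mean $n=x-u$. If $\sigma^2$ is its variance, then $\tilde p_s(n)\geq c/(1+\sigma)$. Also,
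\begin{equation}\label{eq:tilt}
\bar F_P(x)=P(X=u\mid X\geq u)\,H_P(s)s^{-n}\sum_{j\geq0}s^{-j}\binom{x+j}{u}^{-1}\tilde p_s(n+j),
\end{equation}
and similarly for $Q$.

If $s<2$, then $\sigma^2\leq n\leq2\Lambda$. The term $j=0$ gives $\bar F_P(x)\geq c2^{-u}$, and the claim follows from $2^u\dist(P,Q)\to0$.

Let $s\geq2$. The factors in front of the sum in \eqref{eq:tilt} are asymptotically equal for $P$ and $Q$, and each weight in the sum is at most half the preceding one. So it is enough to prove $\sup_j|\tilde q_s(j)-\tilde p_s(j)|=o(1/(1+\sigma))$. In terms of the characteristic functions $\varphi_P,\varphi_Q$ of $\tilde p_s,\tilde q_s$, this follows from
\begin{equation}\label{eq:L1}
\int_{-\pi}^{\pi}|\varphi_Q(t)-\varphi_P(t)|\,dt=o\bigl(1/(1+\sigma)\bigr).
\end{equation}
For $|t|\leq\pi/2$, we have $\varphi_Q(t)/\varphi_P(t)=e^{\Delta(se^{it})-\Delta(s)}\to1$ uniformly. By \eqref{eq:cf}, this range contributes $o(1/(1+\sigma))$. If $\sigma\to\infty$, monotonicity bounds both moduli on the remaining range by $2e^{-\sigma^2}$, and \eqref{eq:L1} follows.

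Suppose instead that $\sigma$ is bounded. Cauchy's inequalities give $s\Delta'(s)\to0$ and $s^2\Delta''(s)\to0$, so the means and variances of $\tilde p_s$ and $\tilde q_s$ differ by $o(1)$. By \eqref{eq:cf}, the entire functions $e^{-int}(\varphi_Q(t)-\varphi_P(t))$ are then locally uniformly bounded. They tend to zero on $[-\pi/2,\pi/2]$, hence locally uniformly by Vitali's theorem. This again gives \eqref{eq:L1}.
\end{proof}

The next proposition shows that every law in $\I$ that fits the exceedances also extrapolates correctly.

\begin{proposition}\label{pro:upper}
Fix $A\geq1$ and let $m=\lfloor M/(40A)\rfloor$. There is $c>0$ such that $\bar F_Q(x)/\bar F_P(x)\to1$ uniformly over all $P\in\I(\Lambda)$, $Q\in\I$, $\beta$ and $x$ satisfying
$$\dist(P,Q)\leq k^{-1/5},\qquad\max(\theta_m,M^{-A})\leq\beta\leq1,\qquad u\leq x\leq\mu_P\Bigl(\frac{cM^2}{\beta\log^2M}\Bigr),$$
where $\theta_m$ refers to $P$.
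\end{proposition}

\begin{proof}
Let $T_m$ be the Chebyshev polynomial. We apply Lemma~\ref{le:moment} with
$$W(\theta)=T_m(1-2\theta/\beta)^2\prod_{i:\,\tilde\theta_i>\beta}(1-\theta/\tilde\theta_i)^2,$$
where the $\tilde\theta_i$ are those of $P$. By Lemma~\ref{le:threshold}, the product runs over fewer than $m$ indices. The polynomial $W$ vanishes at the atoms of $\nu_P$ above $\beta$ and is at most $1$ on $[0,\beta]$, so $\int W\,d\nu_P\leq\Lambda$. Its zeros are positive, so its coefficients alternate in sign. Using $T_m(z)\leq(2z)^m$ for $z\geq1$, we get
$$\sum_j|w_j|B^j=W(-B)\leq(6B/\beta)^{4m}\leq k^{1/10+o(1)}.$$
As $\eta\leq k^{-1/5+o(1)}$, the right side of \eqref{eq:key} is at most $2\Lambda+o(1)$.

Next, $W(-1/s)$ is the product of the factors $1+1/(st)$ over the zeros $t$ of $W$. For $\Rea s\geq0$, each has modulus at least $\max\{1,1/(|s|t)\}$. The Chebyshev factor has double zeros at
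$$t_j=\beta\sin^2\frac{(2j-1)\pi}{4m}\leq\beta\Bigl(\frac{\pi j}{2m}\Bigr)^2,\qquad1\leq j\leq m.$$
Let $n=\lceil(A+2)\log M\rceil$ and $2R=m^2/(\beta\pi^2n^2)$. For $|s|\leq2R$ and $j\leq n$, we have $1/(|s|t_j)\geq4$, so $|W(-1/s)|\geq16^n\geq M^{2A+4}$. Since $2R\leq M^{A+2}$, integrating \eqref{eq:key} along rays gives $|\Delta(s)|\leq B\eta+CM^{-A-2}$ on $\{\Rea s\geq0,\ |s|\leq2R\}$. Lemma~\ref{le:invert} completes the proof.
\end{proof}

We turn to the converse. The following operation changes finitely many odds while preserving the first coefficients of $G_P$.

\begin{lemma}\label{le:move}
Let $0<y_0\leq y_1/16$, and suppose that $y_j/(j-\frac12)^2$ is nondecreasing for $1\leq j\leq J$. Put $V(y)=\prod_{j=0}^J(1-y/y_j)$. For either choice of sign, there are $y_0',\dots,y_J'\geq0$ such that
\begin{equation}\label{eq:move}
\prod_{j=0}^J\frac{1+y_j's}{1+y_js}=1\pm\frac1{V(-1/s)},\qquad\Bigl|\log\frac{y_j'}{y_j}\Bigr|\leq\frac2{j^3}\quad(1\leq j\leq J).
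\end{equation}
The right side of the identity is $1+O(s^{J+1})$ at the origin, and $1<V(-1/s)\leq\exp(2/\sqrt{sy_0})$ for $s>0$.
\end{lemma}

\begin{proof}
Fix $1\leq j\leq J$. Let $t$ be either of the two numbers at distance $1/(4j^2)$ from $j-\frac12$, and put $y=y_jt^2/(j-\frac12)^2$. By monotonicity, $y/y_i\geq t^2/(i-\frac12)^2>1$ for $1\leq i<j$, and $y/y_i\leq t^2/(i-\frac12)^2<1$ for $i>j$. Hence
$$\prod_{i=1}^J\Bigl|1-\frac y{y_i}\Bigr|\geq\prod_{i=1}^\infty\Bigl|1-\frac{t^2}{(i-\frac12)^2}\Bigr|=|\cos\pi t|\geq\frac1{2j^2}.$$
Also $y\geq4y_1t^2$ and $t\geq j/4$, so $y/y_0-1\geq3j^2$. Thus $|V(y)|\geq3/2$.

The two values of $y$ bound an interval containing exactly one zero of $V$, namely $y_j$. So $V$ has opposite signs at its ends, and $V\pm1$ has a zero $y_j'$ inside. These $J$ intervals are disjoint, and their endpoints give the bound in \eqref{eq:move}. The remaining zero $y_0'$ of $V\pm1$ is real, and it is nonnegative because $V>1$ on $(-\infty,0)$. Since $V\pm1$ and $V$ have the same leading coefficient, evaluating their ratio at $-1/s$ proves the identity.

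The behavior at the origin follows from $\deg V=J+1$. Finally, $y_j\geq64y_0(j-\frac12)^2$ gives
$$V(-1/s)\leq\Bigl(1+\frac1{sy_0}\Bigr)\cosh\frac{\pi}{8\sqrt{sy_0}}\leq\exp\frac2{\sqrt{sy_0}}.\qedhere$$
\end{proof}

One such operation has only a small effect at the levels we want to reach. However, it hardly moves the larger odds involved, so these can be used again many times.

\begin{proposition}\label{pro:lower}
Fix $b>0$ and let $J=u+2M$. Let $P\in\I(\Lambda)$, possibly depending on $k$, satisfy $\theta_J>0$ and $\theta_i\leq(1+b/i)\theta_{i+1}$ for $i\geq J$. For large $k$, there are $Q^+,Q^-\in\I(\Lambda)$ with the following properties.
\begin{enumerate}
\item[(i)] The total variation distance between the laws of the $k$ exceedances under $P$ and under $Q^\pm$ tends to zero.
\item[(ii)] For a constant $C$ depending only on $b$, and all integers $x\geq\mu_P\bigl(CJ^2/(\theta_J\log^2J)\bigr)+2J$,
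\begin{equation}\label{eq:far}
\bar F_{Q^+}(x)\geq e^{M^{1/9}}\bar F_P(x),\qquad\bar F_{Q^-}(x)\leq e^{-M^{1/9}}\bar F_P(x).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We first select the odds to be modified. Since $\theta_i\to0$ and $\theta_i/\theta_{i+1}\leq e^{b/J}$ for $i\geq J$, every interval $[a,ae^{bn/J})$ contained in $(0,\theta_J]$ contains at least $n$ of the odds. Put $N=\lfloor J^{1/4}\rfloor$. Let $n_j=N$ for $0\leq j\leq\sqrt J$, and $n_j=1$ for $\sqrt J<j\leq J$. Define
$$a_{J+1}=\theta_J/J^2,\qquad a_j=a_{j+1}e^{-(bn_j+1)/J}\quad(1\leq j\leq J),\qquad a_0=a_1/128.$$
As $\sum n_j\leq2J$ for large $k$, we have $a_0\geq c\theta_J/J^2$. Select $n_j$ odds from each of the disjoint intervals
$$Z_0=[a_0,a_0e^{bn_0/J}),\qquad Z_j=\bigl[(j-\tfrac12)^2a_j,\ (j-\tfrac12)^2a_je^{bn_j/J}\bigr),\quad1\leq j\leq J.$$
Any choice of $y_j\in Z_j$ satisfies the hypotheses of Lemma~\ref{le:move}. In fact, consecutive values of $\log\{y_j/(j-\frac12)^2\}$ increase by at least $1/J$.

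Fix a sign and apply the lemma $N$ times, each time replacing the odds $y_j$ by $y_j'$. For $j\leq\sqrt J$, each application uses a selected value from $Z_j$ that has not been used before. For $j>\sqrt J$, it uses the current value of the single selected one. The logarithm of the latter moves by at most $2NJ^{-3/2}=o(1/J)$ in total, so the hypotheses hold at every step. Call the resulting law $Q^\pm$. It differs from $P$ in at most $2J$ odds, and
$$G_{Q^\pm}(s)=G_P(s)\prod_{l=1}^N\Bigl(1\pm\frac1{V_l(-1/s)}\Bigr),\qquad1<V_l(-1/s)\leq e^{2/\sqrt{sa_0}}\quad(s>0).$$

Let $Q$ be either of these laws. Then $q(x)/q(0)=p(x)/p(0)$ for $x\leq J$. In particular, $Q\in\I(\Lambda)$, and the two exceedance laws are proportional on $\{u,\dots,J\}$. By \eqref{eq:light}, each has mass at most $\sum_{j>2M}\Lambda^j/j!=k^{-2+o(1)}$ above $J$. This proves (i), and also
\begin{equation}\label{eq:norm}
Q(X\geq u)/q(0)\sim P(X\geq u)/p(0).
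\end{equation}

Let $s_*=256/(a_0\log^2J)$. For $s\geq s_*$, we have $V_l(-1/s)\leq J^{1/8}$, and hence
\begin{equation}\label{eq:gap}
\pm\log\{G_{Q^\pm}(s)/G_P(s)\}\geq J^{1/8}/3.
\end{equation}
The tilts of $P$ and $Q$ by the same $s$ differ in at most $2J$ indicators. So their means, and their variances $\sigma_P^2$ and $\sigma_Q^2$, differ by at most $2J$. Let $x\geq\mu_P(s_*)+2J$ be an integer. Both $\mu_P$ and $\mu_Q$ are unbounded, and the solutions of $\mu_P(s)=x$ and of $\mu_Q(s)=x$ are at least $s_*$, which exceeds $2$ for large $k$.

For $Q=Q^-$, take $s$ with $\mu_P(s)=x$. By \eqref{eq:mode} and Darroch's theorem,
$$\frac{Q(X\geq x)}{q(0)}\leq\frac{CG_Q(s)s^{-x}}{1+\sigma_Q},\qquad\frac{P(X\geq x)}{p(0)}\geq\frac{cG_P(s)s^{-x}}{1+\sigma_P}.$$
With \eqref{eq:norm} and \eqref{eq:gap}, this yields $\bar F_Q(x)/\bar F_P(x)\leq C\sqrt J\exp(-J^{1/8}/3)\leq\exp(-M^{1/9})$ for large $k$. For $Q=Q^+$, take $\mu_Q(s)=x$ and exchange the roles of the two laws. Since $s_*\leq CJ^2/(\theta_J\log^2J)$, (ii) follows.
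\end{proof}

We say that the tail of $P$ is \emph{undetermined beyond} $x_k$ if there are laws $Q^\pm$ in the model satisfying (i), and satisfying \eqref{eq:far} for all $x\geq x_k$. At such levels, no estimator has bounded ratio error under both $P$ and $Q^+$, or under both $P$ and $Q^-$. Furthermore, any confidence interval with coverage $1-\gamma$ throughout the model contains both $\bar F_{Q^+}(x)$ and $\bar F_{Q^-}(x)$ with probability at least $1-2\gamma-o(1)$ under $P$ itself.

We can now state the main results. The first requires no regularity of the odds.

\begin{theorem}\label{thm:cube}
For every $\Lambda>0$ and $K$, there are $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Uniformly over $P\in\I(\Lambda)$, the band \eqref{eq:band} is accurate up to $\mu_P(cM^3/\log^2M)$, and in particular up to $c\lambda M^3/\log^2M$.
\item[(b)] There are laws $P_k\in\I(\Lambda)$ with $\lambda=\Lambda/2$ whose tails are undetermined beyond $CM^3/\log^2M$.
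\end{enumerate}
\end{theorem}

\begin{proof}
Since the odds are ordered, $\theta_m\leq\Lambda/m$. Part (a) follows from \eqref{eq:radius} and Proposition~\ref{pro:upper} with $A=1$ and $\beta=\max(1,\Lambda)/m$.

For (b), let $J=u+2M$, $\lambda=\Lambda/2$ and $\theta_i=\frac\Lambda4\min(1/J,J/i^2)$. The total odds are at most $\Lambda$, and Proposition~\ref{pro:lower} applies with $b=3$. It remains to use $J=O(M)$ and $\mu_P(s)\leq\Lambda s$.
\end{proof}

The second shows that the same band is optimal at individual laws.

\begin{theorem}\label{thm:local}
Fix $P\in\I$ such that $0<\theta_i\leq(1+b/i)\theta_{i+1}$ for some $b>0$ and all $i$, and define $h_k$ by \eqref{eq:horizon}. There are $c,C>0$, depending on $P$ and $K$, such that the band \eqref{eq:band} is accurate up to $ch_k$ and the tail of $P$ is undetermined beyond $Ch_k$.
\end{theorem}

\begin{proof}
The assumption gives $\theta_j\leq\theta_i\leq C(j/i)^b\theta_j$ for $i\leq j$. Hence $\theta_i\geq ci^{-b}$, and $\theta_i\asymp\theta_M$ whenever $i\asymp M$. Since $\mu_P$ is concave and vanishes at $0$, we have $\mu_P(as)\geq a\mu_P(s)$ for $a\leq1$, and the reverse inequality for $a\geq1$.

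The first claim now follows from \eqref{eq:radius} and Proposition~\ref{pro:upper} with $A=b+1$ and $\beta=\theta_m$. Proposition~\ref{pro:lower} shows that the tail is undetermined beyond $Ch_k+2J$. Each of the first $M$ odds contributes at least $1/2$ to $h_k$, so $J=O(h_k)$, and the second claim follows.
\end{proof}

We end this section by noting that a maximum likelihood fit has the same range of accuracy in Theorems~\ref{thm:cube} and~\ref{thm:local}. Let $\hat P\in\I$ maximize the log-likelihood of the exceedances to within $1$. Write $f$, $\hat f$ and $f_k$ for the true, fitted and empirical mass functions of the exceedances. The Kullback--Leibler divergences satisfy $\mathrm{KL}(f_k\|\hat f)\leq\mathrm{KL}(f_k\|f)+1/k$. Jensen's inequality and \eqref{eq:light} give
$$E\,\mathrm{KL}(f_k\|f)\leq\sum_xf(x)\log\Bigl(1+\frac1{kf(x)}\Bigr)\leq\sum_x\sqrt{f(x)/k}\leq Ck^{-1/2}.$$
By Pinsker's inequality, $\dist(P,\hat P)=O_P(k^{-1/4})$, which is enough for Proposition~\ref{pro:upper}.

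\section{Applications}

\subsection{Zipf-Type Odds}

\begin{example}
Let the odds follow a Zipf--Mandelbrot law, $\theta_i=a(i+a')^{-\alpha}$, with $a>0$, $a'\geq0$ and $\alpha>1$. Theorem~\ref{thm:local} applies. Splitting the sum that defines $\mu_P$ at $i=s^{1/\alpha}$ gives $\mu_P(s)-\lambda s\asymp s^{1/\alpha}$ as $s\to\infty$. Therefore
$$h_k\asymp M\Bigl(\frac M{\log M}\Bigr)^{2/\alpha}\quad\text{if }\lambda=0,\qquad h_k\asymp\frac{M^{2+\alpha}}{\log^2M}\quad\text{if }\lambda>0.$$
In both cases $h_k/M\to\infty$. By \eqref{eq:light}, the band is accurate for probabilities smaller than every negative power of $k$.
\end{example}

\subsection{Poisson Counts}

The first illustration in \cite{HDS} is a Poisson count observed above a small integer threshold. For such a law, the band reaches a power of $k$, although it does not assume that the data are Poisson.

\begin{theorem}\label{thm:poisson}
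Fix $u$, and fix $P\in\I$ with $\lambda>0$ and only finitely many nonzero odds. If $x_k=o(k^{1/4})$, the band \eqref{eq:band} is accurate up to $x_k$. If $x_k/k^{1/4}\to\infty$, there are $Q_k\in\I$ satisfying property (i) of Proposition~\ref{pro:lower} and $\bar F_{Q_k}(x_k)/\bar F_P(x_k)\to0$.
\end{theorem}

\begin{proof}
Only finitely many $\tilde\theta_i$ are nonzero. Take $W(\theta)=\theta\prod_{\tilde\theta_i>0}(1-\theta/\tilde\theta_i)^2$ in Lemma~\ref{le:moment}. Then $\int W\,d\nu_P=0$, and $|W(-1/s)|\geq1/|s|$ for $\Rea s\geq0$. Hence $|\Delta(s)|\leq C(1+|s|^2)\dist(P,Q)$ on that half-plane. The first claim follows from \eqref{eq:radius} and Lemma~\ref{le:invert} with $R=1+x_k/\lambda$.

For the second, choose integers $N$ with $N/\sqrt k\to\infty$ and $N=o(x_k^2)$. Define $Q=Q_k$ by replacing $e^{\lambda s}$ in \eqref{eq:G} with $(1+\lambda s/N)^N$. This multiplies the $j$th coefficient of $e^{\lambda s}$ by $\prod_{i<j}(1-i/N)_+$. If $P$ has $n$ nonzero odds, it follows that
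$$1-\frac{x^2}{2N}\leq\frac{q(x)/q(0)}{p(x)/p(0)}\leq\exp\Bigl\{-\frac{(x-n-1)_+^2}{2N}\Bigr\}.$$
Thus \eqref{eq:norm} holds, and the likelihood ratio for one exceedance is $1+O((1+x^2)/N)$. The $\chi^2$ divergence is $O(N^{-2})=o(1/k)$, which gives (i). The upper bound in the display gives $\bar F_Q(x_k)/\bar F_P(x_k)\to0$.
\end{proof}

\subsection{Clustered Events}

A law in $\I$ has variance at most its mean. Overdispersion arises when one event contributes several units, as when children are counted over independent births. Let $\I_d$ be the class of laws with finite mean of
$$X=\sum_{j=1}^dj\,\Pi_j+\sum_{i\geq1}X_i,$$
where the terms are independent, $\Pi_j$ is Poisson with mean $\lambda_j\geq0$, and the $X_i$ have arbitrary laws on $\{0,\dots,d\}$. This includes all compound Poisson laws with jumps at most $d$. We take $u=0$ and define the band by \eqref{eq:band} with $\I_d$ in place of $\I$. Write $g_P(s)=Es^X$ and $\mu_P(s)=sg_P'(s)/g_P(s)$. The exponent $3$ turns out not to depend on $d$, provided that we accept an error factor polynomial in $M$.

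\begin{theorem}\label{thm:cluster}
Fix $d\geq1$ and $\Lambda>0$, and let $u=0$. There are $c,C>0$ such that, uniformly over $P\in\I_d$ with mean at most $\Lambda$, with probability tending to one,
$$M^{-C}\bar F_P(x)\leq L(x)\leq U(x)\leq M^C\bar F_P(x)\quad\text{for all }x\leq\mu_P\bigl((cM^3/\log^2M)^{1/d}\bigr).$$
In particular, this holds for $x\leq cd\lambda_dM^3/\log^2M$. Conversely, there are such laws $P_k$, with $d\lambda_d=\Lambda/2$, whose tails are undetermined beyond $CM^3/\log^2M$.
\end{theorem}

\begin{proof}
The converse follows by applying Theorem~\ref{thm:cube}(b) with $\Lambda/d$ and multiplying the counts by $d$.

For the direct part, it suffices to consider $Q\in\I_d$ with $\dist(P,Q)\leq k^{-1/5}$. The variance of $Q$ is at most $d$ times its mean, and $Q(X\leq2\Lambda)\geq1/4$. By Chebyshev's inequality, its mean is bounded. Enlarging $\Lambda$, we assume that both means are at most $\Lambda$.

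We first bound the logarithm of $g=g_P$ or $g_Q$. The variable $\zeta=s^{d/2}$ maps the sector $|\arg s|<\pi/d$ onto $\Rea\zeta>0$. Let $g_i$ be the generating function of $X_i$. For $s=|s|e^{it}$ in the sector,
$$\Rea\{e^{-idt/2}g_i(s)\}\geq g_i(|s|)\cos(dt/2)>0.$$
So $\log g_i$ is holomorphic there, with imaginary part at most $\pi$ in absolute value. For $|\zeta|\geq1$, we also have
$$\Rea\zeta/|\zeta|\leq|g_i(s)|\leq|\zeta|^2,\qquad|g_i(s)-1|\leq2|\zeta|^2EX_i.$$
At most $4\Lambda|\zeta|^2$ indices have $|\zeta|^2EX_i>1/4$, and we use the first pair of bounds for these. The other indices and the Poisson terms contribute $O(|\zeta|^2)$ to $\log g$. Hence
\begin{equation}\label{eq:growth}
|\log g|\leq C|\zeta|^3\ \text{ if }\Rea\zeta\geq1,\qquad\log|g|\geq-C|\zeta|^2\ \text{ if }|\zeta|\geq1,\ |\arg\zeta|\leq\pi/4.
\end{equation}

Next we compare the two generating functions. Let $m=\lfloor M/10\rfloor$, $a=\sqrt{\varepsilon M}$ and $R=(2a)^{2/d}$, where $\varepsilon>0$ is a small constant. We split the power series at $m$ and use $g(r)\leq\exp(\Lambda r^d)$ for $r\geq1$. For $|s|\leq R$ and large $k$, this gives
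$$|g_Q(s)-g_P(s)|\leq2k^{-1/5}(m+1)R^m+2\exp(\Lambda e^dR^d-m)\leq e^{-M/20}.$$
Now let $\Delta=\log g_Q-\log g_P$, which vanishes at $s=1$. If $\varepsilon$ is small enough, \eqref{eq:growth} and continuity give $|\Delta|\leq e^{-M/30}$ on $\{1\leq|\zeta|\leq2a,\ |\arg\zeta|\leq\pi/4\}$.

This set contains the segment $a+i[-a,a]$. In the half-plane $\Rea\zeta>a$, the harmonic measure of that segment at a real point $\zeta\geq2a$ is $\frac2\pi\arctan\{a/(\zeta-a)\}\geq a/(2\zeta)$. The two-constants theorem, applied to the bounded function $\Delta/\zeta^3$, yields
$$|\Delta|\leq C\zeta^3\exp\{-Ma/(60\zeta)\},\qquad\zeta\geq2a.$$
Consequently, $|\Delta(s)|\leq M^{-5}$ for $1\leq s\leq2S$, where $S^d=cM^3/\log^2M$ and $c$ is small. In this range, the tilts of $P$ and $Q$ belong to $\I_d$ and have variances at most $d\Lambda s^d\leq CM^3$. The first two derivatives of $t\mapsto\Delta(e^t)$ are the differences of their means and of their variances. Taylor's formula with step $M^{-4}$ therefore gives $\mu_Q(s)-\mu_P(s)=O(1/M)$ for $1\leq s\leq S$.

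It remains to pass to probabilities. Let $Y$ have its law in $\I_d$ and variance $\sigma^2$, and let $x$ be an integer with $|EY-x|\leq1/4$. We claim that
\begin{equation}\label{eq:window}
P(x\leq Y\leq x+D)\geq c/(1+\sigma),
\end{equation}
where $c$ and $D$ depend only on $d$. If $\sigma\geq20d$, this follows with $D=15d$ from the Berry--Esseen bound $d/\sigma$, which extends from finite sums by approximation. If $\sigma<20d$, then either $P(Y\geq x)\geq1/2$, or $E(Y-x)_-\geq1/2$ and so $E(Y-x)_+\geq1/4$. In the latter case, the Cauchy--Schwarz inequality gives $P(Y\geq x)\geq c$. Chebyshev's inequality then proves \eqref{eq:window} for large $D$.

If $\mu_P(1)\leq x\leq\mu_P(S)$, choose $s\in[1,S]$ with $\mu_P(s)=x$ and apply \eqref{eq:window} to both tilts. For each of the two laws, the probability of $\{X\geq x\}$ lies between $cs^{-D}(1+\sigma)^{-1}g(s)s^{-x}$ and $g(s)s^{-x}$. Since $s$ and $\sigma$ are bounded by powers of $M$ and $g_Q(s)/g_P(s)\to1$, the two probabilities are within a factor $M^C$. If $x<\mu_P(1)$, the argument used for small $\sigma$, applied to $X$ itself, gives $\bar F_P(x)\geq c$, and the bound on $\dist(P,Q)$ suffices.
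\end{proof}

Our results on accuracy are asymptotic, with constants that we have not optimized. They do not quantify the gain at ordinary sample sizes, and we have not addressed the computation of the band. All the laws considered have tails lighter than geometric, so the results complement the use of the D-GPD and GZD for heavier tails. It would be of interest to find the sharp constant in Theorem~\ref{thm:local}, and the analog of $h_k$ for clustered events.

\end{document}
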